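# Magic is Necessary for Efficient Moment Estimation, Except at Powers of Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Entangled measurements estimate the moments $\mathrm{Tr}\,\rho^k$ of an unknown $n$-qubit state from a number of copies independent of $n$. For $k=2$ Clifford gates suffice, but the standard circuits for $k\ge3$ use non-Clifford gates, or *magic*. We ask what can be learned about the spectrum by stabilizer protocols, which have unlimited entanglement, quantum memory and classical feed-forward, but no magic.

For fixed $k\ge 2$, the answer depends on whether $k$ is a power of two. If it is, $O(1/\epsilon^2)$ copies give additive error $\epsilon$. If it is not, the least number of copies that works for every $n$ is $\exp(\exp(\Theta(\epsilon^{-1/(k-1)})))$ as $\epsilon\to0$, and error $n^{-2k}$ requires $2^{\Omega(n^{1/5})}$ copies. We also show that every unitarily invariant property testable with a dimension-independent number of copies remains so without magic, at a worst-case cost that is doubly exponential. The proofs rest on two structural results. Adaptive Pauli measurements on few copies can see only a 2-group of permutations, and heavy erasure breaks any stabilizer state into small clusters.

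## 1 Introduction

We study the problem of *moment estimation*. We receive $N$ copies of an unknown $n$-qubit state $\rho$ and must estimate $p_k(\rho)\triangleq\mathrm{Tr}\,\rho^k$ to additive error $\epsilon$, with probability at least $2/3$. Moments are the basic primitive of spectrum testing, since the outcome distribution of any unitarily invariant measurement on $N$ copies is a polynomial in $p_2,\dots,p_N$.

A Hadamard test on the cyclic shift of $k$ copies solves the problem with $O(k/\epsilon^2)$ copies [EAO+02]. This circuit uses two resources. One is entanglement between copies. Bubeck, Chen and Li [BCL20] proved that entanglement is necessary for optimal property testing, and later work showed that without it even the purity $p_2$ costs exponentially many copies [CCHL21, ACQ22].

The other resource is magic, which is the expensive one on a fault-tolerant computer. For the purity it can be dispensed with, because Bell measurements implement the swap test [GC13]. This raises the question: is entanglement without magic enough to test the spectrum? There are two models to consider.

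- A *nonadaptive stabilizer protocol* applies a possibly random Clifford circuit to all the copies and to ancillas in state $|0\rangle$, and then measures.
- An *(adaptive) stabilizer protocol* may also measure along the way, and choose later Clifford gates using the outcomes.

Neither model limits circuit size, quantum memory or classical computation. Nonadaptive protocols stop at the purity.

**Theorem 1.1.** *Nonadaptive stabilizer protocols need $\Omega(n/\log n)$ copies to estimate $p_3$, or $p_4$, to error $1/50$.*

Adaptivity removes the obstacle for $p_4$, and for every power of two.

**Theorem 1.2.** *Let $\ell\ge2$ be a power of two and let $O$ be an $n$-qubit Pauli operator. Given one copy each of $\rho_1,\dots,\rho_\ell$, a stabilizer protocol with $\mathrm{poly}(n,\ell)$ gates outputs an unbiased estimate of $\mathrm{Tr}(O\rho_1\cdots\rho_\ell)$ of modulus at most $2^\ell$. In particular, $O(\ell4^\ell/\epsilon^2)$ copies suffice to estimate $p_\ell$.*

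The other moments behave very differently. Call the *dimension-free complexity* of a task the least $N$ such that, for every $n$, some stabilizer protocol solves it with $N$ copies.

**Theorem 1.3.** *Fix $k\ge3$ that is not a power of two. For all sufficiently small $\epsilon$, the dimension-free complexity of estimating $p_k$ to error $\epsilon$ is*
$$\exp\big(\exp\big(\Theta_k(\epsilon^{-1/(k-1)})\big)\big).$$
*That of estimating the sorted spectrum to error $\epsilon$ in $\ell_\infty$ is $\exp(\exp(\Theta(1/\epsilon)))$.*

Thus the fourth moment costs $O(1/\epsilon^2)$ copies, while the third costs a double exponential in $1/\sqrt\epsilon$. The same arguments determine the worst-case price of giving up magic, up to the exponent in the top level.

**Corollary 1.4.** *If a unitarily invariant promise problem can be decided by some measurement on $N$ copies, then a stabilizer protocol decides it with $\exp(\exp(O(N^2)))$ copies, in any dimension. For all large $N$, there is such a problem whose dimension-free complexity is $\exp(\exp(\Omega(N^{1/4})))$.*

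So no lower bound that grows with $n$ is possible at constant accuracy. At inverse polynomial accuracy, where magic gives polynomial copy complexity, we prove a superpolynomial one.

**Theorem 1.5.** *Fix $k\ge3$ that is not a power of two. For all sufficiently large $n$, every stabilizer protocol that estimates $p_k$ to error $n^{-2k}$ uses $2^{\Omega(n^{1/5})}$ copies.*

We have not optimized the exponent $1/5$, and we leave open whether it can be raised to $1$.

### 1.1 Overview of our techniques

**Measuring an orbit without choosing a point.** The cyclic shift $\pi$ acts linearly on computational basis strings. When its order is a power of two, $\pi+1$ is nilpotent over $\mathbb F_2$. This lets us learn the affine span of the orbit of a string by adaptive parity measurements, all of which commute with $\pi$. At most $\ell$ qubits remain, and on these we can afford brute force.

**Odd order needs luck.** As in [BCL20], our hard instances are randomly oriented states, and we analyze likelihood ratios one measurement at a time. The likelihood ratio of a final stabilizer state $y$ is essentially a combination of the numbers $\langle y|\pi|y\rangle$. If such a number is large, then $\pi$ preserves most stabilizers of $y$, including their signs. If the permutations with this property generate an element of odd order, the protocol must have won many fair coin flips. So they generate a 2-group, whose elements have only cycles of length $2^j$.

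**Lacunary moments.** This reduces Theorem 1.3 to asking how well $p_2,p_4,p_8,\dots$ determine a spectrum. By the Müntz–Szász theorem they do not determine a measure. They do determine a spectrum, because multiplicities are integers. Pinning down $M$ eigenvalues takes $\Theta(M)$ of these moments, and the last of them is doubly exponentially small.

**Erasure and thresholds.** The argument above sums over all $N!$ permutations, so it needs $N$ to be small compared with $n$. For Theorem 1.5 we depolarize the instance, which secretly erases most copies. Using the Park–Pham theorem on expectation thresholds, we show that the measurement on the surviving copies splits into clusters of size $O(\log N)$. We then apply the 2-group argument inside each cluster.

### 1.2 Related work

*Restricted entanglement.* The lower bound of [BCL20] for mixedness testing was made tight in [CHLL22], and tradeoffs for $t$-copy measurements appear in [WC26]. Moment estimation with one or a few copies at a time is studied in [YLD25, Liu26]. Moment-matched mixtures of Haar-random vectors, which we also use, appear in [YLD25]. These bounds do not apply to stabilizer protocols, which may entangle all the copies.

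*Unrestricted measurements.* See [OW15] for spectrum testing and [FOW26, PSTW26] for recent progress on spectrum estimation. Circuits for higher moments and for virtual distillation are given in [EAO+02, HMO+21, QKW24].

*Restricted magic.* Bell sampling gives Clifford algorithms for the purity and for learning and testing stabilizer states [GC13, Mon17, GNW21]. Gaps between stabilizer and general measurements are known for discriminating specially constructed states [Kwo25, EG26]. We know of no earlier dimension-free stabilizer estimator for a moment beyond the second. Nor do we know of an earlier lower bound for moment estimation that separates adaptive stabilizer protocols from general measurements.

*Tools.* The idea that small random subsystems carry only commuting information comes from quantum Darwinism [BPH15, QR21]. Our covering argument is in the spirit of spread approximations of intersecting families [KZ24]. The appendices use classical arguments for Chebyshev systems [KS66].

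### 1.3 Miscellaneous Notation

Let $d=2^n$. Logarithms are base two, and *dyadic* means a power of two. For a probability vector $\alpha$, let $p_k(\alpha)=\sum_i\alpha_i^k$. For a permutation $\pi$, let $p_\pi(\alpha)$ be the product of $p_{|c|}(\alpha)$ over its cycles $c$, and let $\mathrm{cyc}(\pi)$ be the number of cycles. We also write $\pi$ for the unitary that permutes the copies. Operators act as the identity on copies that are not mentioned.

Let $V=\mathbb F_2^{2n}$. Up to sign, a Pauli operator on a set $\Omega$ of copies is a vector in $V^\Omega$. A subspace is *isotropic* if its elements commute, and *Lagrangian* if it is maximal with this property. For $L\subseteq V^\Omega$, let $L_R$ consist of the elements supported in $R$, and let $L|_T$ consist of the restrictions of all elements to $T$.

**Roadmap.**

- Section 2 defines the model and the hard instances.
- Section 3 proves Theorem 1.1.
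- Section 4 proves Theorem 1.2.
- Section 5 proves the lower bounds in Theorem 1.3 and Corollary 1.4.
- Section 6 proves Theorem 1.5, using a clustering theorem proved in Section 7.
- Appendix A proves the upper bounds in Theorem 1.3 and Corollary 1.4.
- Appendix B constructs spectra with matching dyadic moments.

## 2 Stabilizer Protocols and Lower Bound Instance

### 2.1 Testing with Stabilizer Protocols

We use the following standard normal form.

**Fact 2.1** ([BSS16, YJS19]). *Any stabilizer protocol can be simulated, on all inputs, by classical randomness and an adaptive sequence of commuting Pauli measurements on the input qubits. For a nonadaptive protocol, these Paulis are fixed by the randomness, up to sign.*

To see this, commute all Clifford gates to the end. A Pauli $P$ that anticommutes with a current stabilizer $S$ has a uniformly random outcome. Measuring it acts as the Clifford unitary $(S\pm P)/\sqrt2$, which can also be moved to the end. Every other Pauli commutes with the ancilla stabilizers, so it reduces to a Pauli on the input.

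To bound total variation distance we may fix the randomness. We may also drop redundant measurements and continue until $Nn$ independent Paulis have been measured.

A transcript $y$ of length $\tau$ then determines a signed stabilizer group, its isotropic space $L$, and its projector $\Pi_y$. Write $\langle A\rangle_y=\mathrm{Tr}(\Pi_yA)/\mathrm{Tr}\,\Pi_y$. On the maximally mixed input all outcomes are fair coins, so $y$ has probability $P_0(y)=2^{-\tau}$. We identify a complete transcript with its pure stabilizer state.

**Fact 2.2.** *Let $y,y'$ be stabilizer states with Lagrangians $L,L'$. If their signs agree on $L\cap L'$, then $|\langle y|y'\rangle|^2=|L\cap L'|/|L|$. Otherwise they are orthogonal.*

This follows by writing each state as the average of its stabilizers.

### 2.2 Lower Bound Instance

**Construction 2.3.** For a finite probability vector $\alpha$, let $\sigma_\alpha=\sum_a\alpha_a|\psi_a\rangle\langle\psi_a|$, where the $\psi_a$ are independent Haar-random unit vectors. For $R\subseteq[N]$, define
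$$\Sigma^\alpha_R=d^{|R|}\,\mathbb E\,\sigma_\alpha^{\otimes R},\qquad Z^\alpha_R=\sum_{\pi\in \mathrm{Sym}(R)}p_\pi(\alpha)\,\pi .$$
We omit the subscript when $R=[N]$. On input $\sigma_\alpha^{\otimes N}$, a transcript has probability $P_\alpha(y)=P_0(y)\langle\Sigma^\alpha\rangle_y$.

The nonzero eigenvalues of $\sigma_\alpha$ are those of the Gram matrix of the vectors $\sqrt{\alpha_a}\psi_a$. The off-diagonal part of this matrix has expected squared Frobenius norm at most $1/d$. So with probability $1-d^{-1/2}$, the spectrum is within $d^{-1/4}$ of $\alpha$ in $\ell_2$, and $|p_k(\sigma_\alpha)-p_k(\alpha)|\le 2kd^{-1/4}$.

Consequently, if $p_k(\alpha)$ and $p_k(\beta)$ differ by more than $2\epsilon+4kd^{-1/4}$, an estimator with error $\epsilon$ forces $d_{\rm TV}(P_\alpha,P_\beta)\ge1/3-o(1)$.

**Lemma 2.4.** *Suppose $N^2\le d/2$. For $T\subseteq R\subseteq[N]$,*
$$(1-N^2/d)\,Z^\alpha_R\preceq\Sigma^\alpha_R\preceq Z^\alpha_R,\qquad \Sigma^\alpha_R\preceq 2N^{|T|}\,\Sigma^\alpha_{R\setminus T}.$$

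*Proof.* Give each copy in $R$ an independent label drawn from $\alpha$. Let $\Gamma$ be the group of label-preserving permutations, and let $N_a$ count the copies with label $a$. Given the labels, the average state is
$$\frac{\sum_{\pi\in\Gamma}\pi}{\prod_a d(d+1)\cdots(d+N_a-1)}.$$
The numerator is positive semidefinite and averages to $Z^\alpha_R$. This gives the first claim.

The numerator is also $|\Gamma|$ times the projector onto the $\Gamma$-invariant vectors. Passing to the pointwise stabilizer of $T$ enlarges this projector and divides $|\Gamma|$ by at most $N^{|T|}$. Hence $Z^\alpha_R\preceq N^{|T|}Z^\alpha_{R\setminus T}$, which gives the second claim. ∎

The next lemma supplies our spectra. Its proof is deferred to Appendix B.

**Lemma 2.5.** *Let $k\ge3$ be non-dyadic. There is $c_k>0$ such that, for every integer $M\ge1$, there are finite probability vectors $\alpha,\beta$ with all entries at most $1/M$ that satisfy*
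$$p_\ell(\alpha)=p_\ell(\beta)\ \text{ for all dyadic }\ell\le2^M,\qquad p_k(\alpha)-p_k(\beta)\ge c_kM^{1-k}.$$

For such vectors, a permutation $\pi$ of $m$ points has $p_\pi\le M^{-(m-\mathrm{cyc}(\pi))}$.

## 3 Proof of Non-Adaptive Lower Bound

*Proof of Theorem 1.1.* Take $\alpha=(\frac12,\frac12)$ and $\beta=(\frac23,\frac16,\frac16)$. They have the same purity, while their third moments, and their fourth moments, differ by more than $1/20$.

Fix $\pi\in\mathrm{Sym}(N)$ and let $r=N-\mathrm{cyc}(\pi)$. Let $W\subseteq V^N$ consist of the vectors that sum to zero on each cycle. Computing $\mathrm{Tr}(\pi P)$ cycle by cycle shows that the Pauli coefficients of $\pi$ have modulus $d^{-r}$ on $W$ and vanish elsewhere.

The space $W$ has dimension $2nr$, and $W^\perp$ consists of the vectors that are constant on each cycle. So $W\cap W^\perp$ has dimension $2ne$, where $e$ is the number of even cycles. An isotropic subspace of $W$ therefore has at most $d^{r+e}$ elements.

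The Lagrangian $L$ of a nonadaptive protocol is fixed, and under $P_0$ its signs are uniform. By orthogonality of characters,
$$\mathbb E_{P_0}|\langle\pi\rangle_y|^2=|L\cap W|\,d^{-2r}\le d^{-(r-e)}.$$
If $\pi^2\ne1$, then $r-e\ge2$. If $\pi^2=1$, then $p_\pi(\alpha)=p_\pi(\beta)$. So Lemma 2.4 gives $d_{\rm TV}(P_\alpha,P_\beta)\le(N!+2N^2)/d$, which is $o(1)$ when $N\log N\le n/2$. ∎

## 4 An Adaptive Estimator for Dyadic Moments

*Proof of Theorem 1.2.* For a suitably oriented cyclic shift $\pi$, the unitary $G=(O\otimes I)\pi$ has expectation $\mathrm{Tr}(O\rho_1\cdots\rho_\ell)$ on $\rho_1\otimes\cdots\otimes\rho_\ell$. It maps each basis state $|x\rangle$, for $x\in\mathbb F_2^{n\ell}$, to a phase times $|\pi x+a\rangle$, where $a$ is a fixed string.

Put $K=\pi+1$. Since $\ell$ is dyadic, $K^\ell=\pi^\ell+1=0$ over $\mathbb F_2$. Define
$$w_0(x)=x,\qquad w_s(x)=K^{s-1}(Kx+a)\quad(1\le s\le\ell).$$
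Let $U_s(x)=\mathrm{span}\{w_s(x),\dots,w_\ell(x)\}$ and $U_{\ell+1}=0$. The map $w_s$ is affine with linear part $K^s$, and $K^sU_1(x)\subseteq U_{s+1}(x)$.

The protocol is as follows.

1. For $s=\ell,\ell-1,\dots,0$, measure the coset $w_s(x)+U_{s+1}(x)$. The earlier outcomes determine $U_{s+1}(x)$, so this is a measurement of known parities of $x$.
2. The last outcome is an affine space $A=x+U_1(x)$ of dimension $q\le\ell$. Use CNOT and NOT gates to map it onto the first $q$ qubits.
3. Write the action of $G$ on these qubits as $\sum_Pc_PP$. Sample $P$ with probability $|c_P|/\|c\|_1$ and measure it. Output the outcome times $\|c\|_1\,c_P/|c_P|$.

We check that step 3 makes sense. If $x'=x+u$ with $u\in U_1(x)$, then
$$w_s(x')=w_s(x)+K^su\in w_s(x)+U_{s+1}(x).$$
By downward induction on $s$, the strings $x$ and $x'$ give the same transcript. So step 1 applies exactly the projector $\Pi_A$ onto the span of $\{|x'\rangle:x'\in A\}$, and the possible sets $A$ partition the strings.

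Since $\pi x+a=x+w_1(x)\in A$, the unitary $G$ commutes with every $\Pi_A$. Step 1 therefore preserves the expectation of $G$, and the output is unbiased.

Finally, $G$ acts unitarily on the $q$ remaining qubits, so $\|c\|_2=1$ and $\|c\|_1\le2^q\le2^\ell$. Averaging independent runs gives the last claim. ∎

## 5 A Doubly Exponential Lower Bound

### 5.1 Stabilizer Protocols See a 2-Group

The following lemma is the key to both adaptive lower bounds.

**Lemma 5.1.** *Let $n\ge4m^5$ and $\delta=2^{-n/(2m^2)}$. Generate a stabilizer state $y$ on $m$ copies by adaptively choosing independent commuting Paulis, where each sign is a fair coin given the past. Except with probability $\delta$, the permutations with $|\langle\pi\rangle_y|>\delta$ generate a 2-group.*

*Proof.* For a group $H\le\mathrm{Sym}(m)$ and a subspace $L\subseteq V^m$, define the *core*
$$C_H(L)=\{P: hP\in L\text{ for all }h\in H\}.$$
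The permutation matrices of $H$ span a space of dimension at most $m^2$ over $\mathbb F_2$. So it suffices to impose the condition for at most $m^2$ elements $h_i\in H$ that form a basis.

For each $H$ that is not a 2-group, fix an element $g\in H$ of odd order $o>1$. The map $e=1+g+\dots+g^{o-1}$ is a projection onto the vectors fixed by $g$. Let $W=\ker e$.

Let $\mathcal E_H$ be the following event, where $L$ is the final Lagrangian: $\dim(C_H(L)\cap W)\ge n$, and conjugation by $H$ preserves the signed stabilizers of $y$ that lie over $C_H(L)$.

*Step 1: failure implies some $\mathcal E_H$.* Call $\pi$ *strong* if $|\langle\pi\rangle_y|>\delta$. Suppose the strong permutations generate a group $H$ that is not a 2-group.

By Fact 2.2, a strong $\pi$ preserves the signs on $L\cap\pi^{-1}L$, and this space has codimension at most $n/m^2$ in $L$. The core $C=C_H(L)$ is $H$-invariant and lies in each such space. So all of $H$ preserves the signs on $C$.

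Choose the basis so that $h_1=1$ and each later $h_i$ is a strong permutation times an earlier $h_{i'}$. Once $h_{i'}P\in L$ is imposed, the condition $h_iP\in L$ costs at most $n/m^2$ dimensions. Hence $\dim C\ge nm-n$.

All cycles of $g$ are odd, so its fixed space is symplectically nondegenerate, of dimension $2n\,\mathrm{cyc}(g)\le2n(m-2)$. The isotropic subspace $eC$ thus has dimension at most $n(m-2)$. Since $C=eC\oplus(C\cap W)$, we get $\dim(C\cap W)\ge n$.

*Step 2: each $\mathcal E_H$ is unlikely.* Fix $H$. Let $L_\tau$ be the space after $\tau$ measurements and let $C_\tau=C_H(L_\tau)$. Let $f:L_\tau\to\mathbb F_2$ be the linear functional with kernel $L_{\tau-1}$. Then
$$C_{\tau-1}=\{P\in C_\tau:f(h_iP)=0\text{ for all }i\},$$
so the core grows by at most $m^2$ dimensions per step.

Call step $\tau$ *critical* if $C_\tau\cap W\neq C_{\tau-1}\cap W$. This is determined before the outcome is seen. The event $\mathcal E_H$ requires at least $n/m^2$ critical steps.

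At a critical step, there are $P\in C_\tau$ and $h\in H$ with $f(P)\ne f(hP)$. Otherwise every $P\in C_\tau\cap W$ would satisfy $f(hP)=f(P)=f(eP)=0$ for all $h$, because $o$ is odd. It would then lie in $C_{\tau-1}$.

Flipping the outcome of this step changes the sign of exactly one of the stabilizers over $P$ and $hP$. So one of the two outcomes rules out $\mathcal E_H$. It follows that $\Pr[\mathcal E_H]\le2^{-n/m^2}=\delta^2$.

Every subgroup of $\mathrm{Sym}(m)$ is generated by at most $\log m!$ elements. So there are at most $2^{(m\log m)^2}\le2^{2m^3}\le1/\delta$ subgroups, and a union bound finishes the proof. ∎

### 5.2 What a 2-Group Reveals

For $H\le\mathrm{Sym}(N)$, write $Z^\alpha[H]=\sum_{\pi\in H}p_\pi(\alpha)\pi$.

**Lemma 5.2.** *Let $\alpha,\beta$ be as in Lemma 2.5, with $M\ge32$. For every Sylow 2-subgroup $H$ of $\mathrm{Sym}(N)$,*
$$Z^\beta[H]\succeq(1-2N2^{-2^M})\,Z^\alpha[H].$$

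*Proof.* Let $H_j$ be the automorphism group of a complete binary tree with $2^j$ leaves, so that $|H_j|=2^{2^j-1}$. The group $H$ is a direct product of such groups, acting on disjoint sets of copies.

For either spectrum, put $Y_j=Z[H_j]$. Then $Y_0=I$ and
$$Y_j=Y_{j-1}^{\otimes2}+E_j,$$
where $E_j$ sums over the elements that exchange the two halves. These have no fixed points, so $\|E_j\|\le2^{2^j-2}M^{-2^{j-1}}$.

Suppose inductively that $Y_{j-1}\succeq2^{1-2^{j-1}}I$. The ratio of $\|E_j\|$ to the least eigenvalue of $Y_{j-1}^{\otimes2}$ is then at most $(16/M)^{2^{j-1}}\le\kappa_j\triangleq2^{-2^{j-1}}$. Hence
$$(1-\kappa_j)\,Y_{j-1}^{\otimes2}\preceq Y_j\preceq(1+\kappa_j)\,Y_{j-1}^{\otimes2}.$$
Since $\kappa_j\le1/2$, this also continues the induction.

Apply these inequalities at every tree node of height above $M$. There are at most $N$ such nodes, and each has $\kappa_j\le2^{-2^M}$. What remains is a tensor product of operators $Y_j$ with $j\le M$. These involve only dyadic cycles of length at most $2^M$, so they are the same for $\alpha$ and $\beta$. ∎

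*Proof of the lower bounds in Theorem 1.3 and Corollary 1.4.* Take $\alpha,\beta$ as in Lemma 5.2. Let $\kappa=2N2^{-2^M}$, and suppose $\kappa\le1$. Take $n\ge4N^5$, and let $\delta$ be as in Lemma 5.1 with $m=N$.

The exceptional transcripts of that lemma have $P_\alpha$-probability at most $N!\,\delta$, because $\Sigma^\alpha\preceq N!\,I$. For any other $y$, choose a Sylow 2-subgroup $H$ that contains all strong permutations. Then
$$\langle Z^\beta\rangle_y\ge\langle Z^\beta[H]\rangle_y-N!\,\delta\ge(1-\kappa)\langle Z^\alpha\rangle_y-2N!\,\delta .$$
By Lemma 2.4,
$$d_{\rm TV}(P_\alpha,P_\beta)\le\kappa+N^2/d+3N!\,\delta .$$
Letting $n\to\infty$, we see that distinguishing the two instances in every dimension requires $N\ge2^{2^M}/7$.

For $p_k$, choose $M=\Theta_k(\epsilon^{-1/(k-1)})$ with $c_kM^{1-k}\ge3\epsilon$.

For the spectrum, take $k=3$ and sort both vectors. Since $p_3(\alpha)-p_3(\beta)\le3\|\alpha-\beta\|_\infty/M$, we have $\|\alpha-\beta\|_\infty\ge c_3/(3M)$. So we may choose $M=\Theta(1/\epsilon)$.

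For the corollary, consider deciding on which side of a gap of width $c_3/(2M^2)$ the value $p_3$ lies, with the gap centered between $p_3(\beta)$ and $p_3(\alpha)$. The Hadamard test does this with $O(M^4)$ copies. ∎

## 6 A Superpolynomial Lower Bound

In this section we prove Theorem 1.5. For large $n$ and a small absolute constant $c>0$, set
$$t=\lfloor(n/4)^{1/5}\rfloor,\qquad N=2^{\lfloor t/4\rfloor},\qquad M=4t^2,\qquad \eta=\frac{c}{nt^2}.$$
Also set $\delta=2^{-n/(2t^2)}$, so that $\delta\le2^{-2t^3}$.

Take $\alpha,\beta$ from Lemma 2.5. The two instances are
$$\rho=(1-\eta)I/d+\eta\,\sigma_\alpha\qquad\text{and}\qquad\rho=(1-\eta)I/d+\eta\,\sigma_\beta .$$
With probability $1-o(1)$, their $k$-th moments differ by $\Omega_k(\eta^kM^{1-k})=\omega(n^{-2k})$. It suffices to show that their transcripts on $N$ copies are at total variation distance $o(1)$. We work with the first instance and drop the superscript $\alpha$ until the end.

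Equivalently, a hidden set $R\subseteq[N]$ is drawn with probability $w(R)=\eta^{|R|}(1-\eta)^{N-|R|}$. The copies in $R$ hold $\sigma_\alpha$, and the others are maximally mixed. For a transcript $y$ of length $\tau$,
$$\Pr[y,R]=w(R)\,2^{-\tau}F_y(R),\qquad F_y(R)\triangleq\langle\Sigma_R\rangle_y. \tag{1}$$

**Definition 6.1.** Let $L\subseteq V^N$ be isotropic. A set $B\subseteq R$ is *closed* if $L_R|_B$ is isotropic. A *clustering* of $(L,R)$ is a partition of $R$ into closed sets, called *blocks*, each of size at most $t$.

The following theorem holds for all $n,t\ge1$ and $N\ge2$. We defer its proof to Section 7.

**Theorem 6.2.** *There is an absolute constant $c_0>0$ with the following property. Let $L\subseteq V^N$ be isotropic, let $\mu$ be any distribution on subsets of $[N]$, and let $0<\lambda\le c_0/(nt\log N)$. Call $R$ **light** if $\mu(R)\le\lambda^{|G|}\mu(R\setminus G)$ for all $G\subseteq R$. Then*
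$$\mu\big(\{R: R\text{ is light and }(L,R)\text{ has no clustering}\}\big)\le N2^{-t}.$$

### 6.1 Refining a Clustered Transcript

Suppose that $(L,R)$ has a clustering, and pick one by a fixed rule. For each block $B$, extend $L_R|_B$ to a Lagrangian of $V^B$, by a fixed rule that depends only on $B$ and $L_R|_B$.

These Lagrangians define a basis of product states $\varphi=\bigotimes_B\varphi_B$, and their direct sum contains $L_R$. So the marginal of $\Pi_y/\mathrm{Tr}\,\Pi_y$ on $R$ is the uniform mixture $q$ of those $\varphi$ that agree with the signs of $y$ on $L_R$. We extend (1) by setting
$$\Pr[y,R,\varphi]=w(R)\,2^{-\tau}q(\varphi)\,\langle\Sigma_R\rangle_\varphi. \tag{2}$$
Note that $F_y(R')=\mathbb E_{\varphi\sim q}\langle\Sigma_{R'}\rangle_\varphi$ for every $R'\subseteq R$.

Call $\varphi$ *regular* if both of the following hold.

- **(a)** For every block $B$ and every $\pi\in\mathrm{Sym}(B)$ of non-dyadic order, $|\langle\pi\rangle_{\varphi_B}|\le\delta$.
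- **(b)** For distinct blocks $B,B'$ and nonempty ordered subsets $J\subseteq B$, $J'\subseteq B'$ of equal size, the marginals satisfy $\mathrm{Tr}(\varphi_J\varphi_{J'})\le d^{-1/2}$.

**Lemma 6.3.** *At each time $\tau$, the probability that a clustering exists and $\varphi$ is not regular is at most $2^{-t^3}$.*

*Proof.* Fix $R$, and let $E_y=\mathrm{Tr}_{[N]\setminus R}(\Pi_y)/d^{N-|R|}$ be the effective measurement operator on $R$. It is a multiple of the projector for the signed stabilizers supported in $R$.

At each step, one of two things happens. If $L_R$ does not grow, both outcomes have operator $E_y/2$. If $L_R$ grows by a Pauli $Q$, the two operators are $E_y(I\pm Q)/2$. So on $R$ the protocol consists of coin flips and commuting Pauli measurements.

Fix disjoint sets $B,B'\subseteq R$ of size at most $t$, where $B'$ may be empty. Consider the following *split* protocol.

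- When $Q=Q_B\otimes Q_{B'}\otimes Q_{\rm rest}$ is to be measured, check whether each factor commutes with the corresponding factors of all earlier Paulis.
- If so, measure the three factors separately and multiply the outcomes. If not, abort.
- At time $\tau$, or on aborting, complete the measurements on $B$ and on $B'$ by the fixed rule. This gives pure states $\varphi_B$ and $\varphi_{B'}$.

The split protocol reaches $y$ without aborting exactly when $B$ and $B'$ are closed for $y$. In that case the total measurement operator of $(y,\varphi_B,\varphi_{B'})$ is
$$E_y\cdot\big(|\varphi_B\rangle\langle\varphi_B|\otimes|\varphi_{B'}\rangle\langle\varphi_{B'}|\otimes I\big).$$
When $B$ and $B'$ are blocks, this gives the same probabilities as (2), conditioned on $R$. So it suffices to bound the probability that the split protocol violates (a) or (b) on $B,B'$.

By Lemma 2.4, we may replace the input $\Sigma_R$ by $\Sigma_{R\setminus(B\cup B')}$ at the cost of a factor $2N^{2t}$. Now $B\cup B'$ is maximally mixed and independent of the other copies. Each new independent Pauli on $B$ or on $B'$ has a fair outcome, given everything observed so far. By Lemma 5.1, (a) fails on $B$ with probability at most $\delta$.

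Moreover, the conditional state of $B\cup B'$ is a martingale, so $\varphi_B\otimes\varphi_{B'}$ averages to the maximally mixed state. Taking the expectation of the operator that swaps $J$ with $J'$ gives
$$\mathbb E\,\mathrm{Tr}(\varphi_J\varphi_{J'})=d^{-|J|}\le1/d .$$
By Markov's inequality, (b) fails for $J,J'$ with probability at most $d^{-1/2}\le\delta$.

There are $2^{O(t^2)}$ choices of $B,B',J,J'$, and $2N^{2t}=2^{O(t^2)}$. The total probability is at most $2^{O(t^2)}\delta\le2^{-t^3}$. ∎

**Lemma 6.4.** *If $\varphi$ is regular and $R'\subseteq R$, then*
$$\langle\Sigma_{R'}\rangle_\varphi=\big(1+O(2^{-t})\big)\prod_B\langle Z_{B\cap R'}\rangle_{\varphi_B},$$
*and every factor of the product lies in $[1/2,3/2]$. The same holds for the spectrum $\beta$.*

*Proof.* For any set $A$ of at most $t$ copies,
$$\|Z_A-I\|\le\prod_{i<t}(1+i/M)-1\le e^{1/8}-1 .$$
This bounds the factors. By Lemma 2.4, it remains to estimate $\langle Z_{R'}\rangle_\varphi$.

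Say that $\pi\in\mathrm{Sym}(R')$ *crosses* a block $B$ if $\pi(B)\ne B$. The permutations that cross no block contribute exactly the stated product.

Now fix the set of crossed blocks, and let $m\ge2$ be their number. Summing over the action of $\pi$ on the other blocks gives their factors in the product. This partial product is at most $2^m$ times the full one.

On the crossed blocks, $\langle\varphi|\pi|\varphi\rangle$ is a closed tensor network. Its tensors are the kets and bras of the states $\varphi_B$, each of unit Frobenius norm. Every ket has a leg joined to the bra of a different block, and every bra has at most $t$ legs. So there are at least $m/t$ disjoint pairs, each consisting of a ket and an adjacent bra from different blocks.

Contracting all the legs shared by such a pair gives a tensor of Frobenius norm $\mathrm{Tr}(\varphi_J\varphi_{J'})^{1/2}$, for suitable $J,J'$. By (b), this is at most $d^{-1/4}$. The Frobenius norm is submultiplicative when two tensors are contracted along all their shared legs. Hence the network has modulus at most $d^{-m/(4t)}\le2^{-mt^4}$.

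There are at most $N^m$ choices of crossed blocks and at most $N^{mt}$ permutations on them, and each has $p_\pi\le1$. The relative error is therefore at most
$$\sum_{m\ge2}\big(2N^{t+1}2^{-t^4}\big)^m\le2^{-t}. \qquad∎$$

### 6.2 Proof of Theorem 1.5

Theorem 6.2 requires that the transcript reveal little about $R$. Lemma 6.4 shows that it reveals little, provided that a clustering exists. We break this circle by induction on time, using the fact that each Pauli is chosen before its outcome is seen.

Call $(y,R)$ *tame* if
$$F_y(R)\le12^{|G|}F_y(R\setminus G)\qquad\text{for all }G\subseteq R.$$
At time $0$ every pair is tame, because $F_y\equiv1$.

*Tameness gives a clustering at the next step.* Condition on the transcript $y$ at time $\tau-1$. This fixes the unsigned space $L_\tau$. Let $\mu$ be the conditional law of $R$. By (1), if $(y,R)$ is tame, then $R$ is light for $\lambda=24\eta$. For small enough $c$, Theorem 6.2 applies, and gives
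$$\Pr[\text{tame at time }\tau-1,\ \text{no clustering at time }\tau]\le N2^{-t}.$$

*A clustering gives tameness.* Suppose that a clustering exists at time $\tau$. Suppose also that, given $(y,R)$, the state $\varphi$ is regular with probability at least $1/2$ under (2).

A nonempty $G\subseteq R$ meets at most $|G|$ blocks. So for regular $\varphi$, Lemma 6.4 gives $\langle\Sigma_R\rangle_\varphi\le2\cdot3^{|G|}\langle\Sigma_{R\setminus G}\rangle_\varphi$. Therefore
$$F_y(R)\le2\,\mathbb E_{\varphi\sim q}\big[\langle\Sigma_R\rangle_\varphi\,\mathbf 1[\varphi\text{ regular}]\big]\le4\cdot3^{|G|}F_y(R\setminus G),$$
and $(y,R)$ is tame. By Lemma 6.3 and Markov's inequality,
$$\Pr[\text{clustering at time }\tau,\ \text{not tame at time }\tau]\le2\cdot2^{-t^3}.$$

*Conclusion.* Sum these bounds over the $Nn$ steps, and apply Lemma 6.3 once more at the end. The final pair $(y,R)$ has a clustering and a regular $\varphi$, except with probability $O(nN^22^{-t})=o(1)$.

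Consider such a triple $(y,R,\varphi)$. In (2), only the last factor depends on the spectrum. A permutation of a block that has dyadic order has only dyadic cycles, of length at most $t\le2^M$. So it has $p_\pi(\alpha)=p_\pi(\beta)$. By (a),
$$\big|\langle Z^\alpha_B\rangle_{\varphi_B}-\langle Z^\beta_B\rangle_{\varphi_B}\big|\le t!\,\delta\qquad\text{for every block }B.$$
By Lemma 6.4, the probabilities of the triple under the two instances have ratio $1+O(2^{-t}+N\,t!\,\delta)=1+o(1)$. Such triples carry all but $o(1)$ of the mass of the first instance. The two laws of $y$ are therefore at distance $o(1)$. ∎

## 7 Clustering Under Erasure

In this section we prove Theorem 6.2. The main tool is the following resolution of the Kahn–Kalai conjecture. A *$p$-random* subset contains each element independently with probability $p$.

**Theorem 7.1** ([PP24], Theorem 1.1). *There is an absolute constant $C\ge1$ such that the following holds. Let $\mathcal F$ be an increasing family of subsets of a set of size at most $N$, where $N\ge2$. Suppose that a $p_0$-random subset lies in $\mathcal F$ with probability less than $1/2$. Then there is a family $\mathcal G$ such that every member of $\mathcal F$ contains a member of $\mathcal G$, and*
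$$\sum_{G\in\mathcal G}\Big(\frac{p_0}{C\log N}\Big)^{|G|}\le\frac12 .$$

Put $p=1/(20Cnt\log N)$.

**Lemma 7.2.** *Let $\Omega\subseteq[N]$, let $L\subseteq V^\Omega$ be isotropic, and let $T\subseteq\Omega$ have size at most $t$. For $R\subseteq\Omega\setminus T$, write $A(R)=L_{T\cup R}|_T$. There exist an isotropic space $U(T)\subseteq V^T$ and a family $\mathcal G(T)$ of nonempty subsets of $\Omega\setminus T$ such that:*

1. *$\sum_{G\in\mathcal G(T)}p^{|G|}\le1/2$.*
2. *If $R$ contains no member of $\mathcal G(T)$, then $A(R)\subseteq U(T)$.*

*Proof.* Let $X$ be a $\frac12$-random subset of $\Omega\setminus T$. Call $P\in V^T$ *typical* if $\Pr[P\in A(X)]>1/2$, and let $U(T)$ be the span of the typical vectors.

If $P$ and $P'$ are typical, then for some $X$ we have both $P\in A(X)$ and $P'\in A((\Omega\setminus T)\setminus X)$. Their extensions in $L$ commute and overlap only in $T$. So $P$ and $P'$ commute, and $U(T)$ is isotropic.

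Let $m=10nt$. Form disjoint sets $R_1,\dots,R_m$ by assigning each element of $\Omega\setminus T$, independently, to each set with probability $1/(2m)$ and to none with probability $1/2$.

At most $\dim V^T\le2nt$ indices $a$ can satisfy $A(R_a)\not\subseteq\sum_{b\ne a}A(R_b)$. Writing $R'=R_2\cup\dots\cup R_m$, symmetry gives
$$\Pr[A(R_1)\not\subseteq A(R')]\le1/5 .$$

Given $R_1$, the set $R'$ is stochastically dominated by $X$. If $A(R_1)\not\subseteq U(T)$, then $A(R_1)$ contains a vector that is not typical. This vector lies outside $A(R')$ with conditional probability at least $1/2$. Hence
$$\Pr[A(R_1)\not\subseteq U(T)]\le2/5 .$$

Apply Theorem 7.1 with $p_0=1/(20nt)$ to the increasing family $\{R:A(R)\not\subseteq U(T)\}$. The bound on the sum excludes the empty set from $\mathcal G(T)$. ∎

*Proof of Theorem 6.2.* Choose $c_0$ so that $\lambda\le p/2$. We explore $R$ in stages, maintaining a set $\Omega$ of unprocessed indices and an isotropic space $L'\subseteq V^\Omega$. Initially $\Omega=[N]$ and $L'=L$. Each stage starts from the least $i\in\Omega$, and takes $U(T)$ and $\mathcal G(T)$ from Lemma 7.2, applied to $(\Omega,L')$.

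1. If $i\notin R$, remove $i$ from $\Omega$, keep only the elements of $L'$ that vanish at $i$, and end the stage.
2. Otherwise set $T=\{i\}$. While $R$ contains a member of $\mathcal G(T)$, add the first such member to $T$, in a fixed order. If $|T|$ ever exceeds $t$, declare failure.
3. Output the block $T$. Replace $L'$ by $\{P\in L':P|_T\in U(T)\}\big|_{\Omega\setminus T}$, and remove $T$ from $\Omega$.

The new space in step 3 is isotropic because $L'$ and $U(T)$ are.

We maintain the invariant $L_R|_\Omega\subseteq L'$. Step 1 clearly preserves it. When the loop in step 2 ends, the invariant and Lemma 7.2 give $L_R|_T\subseteq U(T)$. So $T$ is closed, and step 3 preserves the invariant as well. Unless it fails, the exploration produces a clustering.

Let $h$ be a possible record of the exploration up to the start of some stage, with unprocessed set $\Omega$. Let $E_h$ be the set of all $R$ that produce $h$. If $R\in E_h$ and $G\subseteq\Omega$, then $R\setminus G\in E_h$. Indeed, the sets selected earlier lie outside $\Omega$, and deleting elements cannot make a rejected set available.

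The map $R\mapsto R\setminus G$ is injective on sets that contain $G$. Hence
$$\mu\big(\{R\in E_h:R\text{ light},\ G\subseteq R\}\big)\le\lambda^{|G|}\mu(E_h).$$

Failure in this stage means that $R$ contains disjoint sets $G_1,\dots,G_s$ of total size at least $t$, where $G_a\in\mathcal G(\{i\}\cup G_1\cup\dots\cup G_{a-1})$. Summing over all such sequences and using Lemma 7.2, the light sets in $E_h$ that fail in this stage have mass at most
$$\mu(E_h)\,2^{-t}\sum_{s\ge1}\ \sum_{G_1,\dots,G_s}\ \prod_{a}p^{|G_a|}\ \le\ \mu(E_h)\,2^{-t}\sum_{s\ge1}2^{-s}\ =\ \mu(E_h)\,2^{-t}.$$
Every $R$ passes through at most $N$ stages, so $\sum_h\mu(E_h)\le N$. ∎

## Appendix A: A Spectrum Estimator Without Magic

Throughout this appendix, probability vectors are sorted in decreasing order and padded with zeros. For $0<\gamma\le\theta\le1/4$, call $\alpha$ and $\beta$ *$(\theta,\gamma)$-close* if
$$|\max(\alpha_i,2\theta)-\max(\beta_i,2\theta)|<\gamma\qquad\text{for all }i.$$
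In that case, every index $i$ has either $\alpha_i,\beta_i\le3\theta$ or $|\alpha_i-\beta_i|<\gamma$.

**Lemma A.1.** *There is $\Lambda\le2^{O(1/\theta)}\log(1/\gamma)$ with the following property. If $\alpha,\beta$ are not $(\theta,\gamma)$-close, then $|p_\ell(\alpha)-p_\ell(\beta)|\ge(\theta/2)^\Lambda$ for some dyadic $\ell\le\Lambda$.*

*Proof.* Let $m_0=\lfloor2/\theta\rfloor$. Let $a$ be the least power of two with $2^{a-1}(\gamma/4)^{m_0+1}\ge1$, and put $\Lambda=a2^{m_0}$. Define
$$D(u)=\#\{i:\alpha_i>u\}-\#\{i:\beta_i>u\}.$$
Then $|D(u)|\le1/u$ and
$$p_\ell(\alpha)-p_\ell(\beta)=\int_0^1\ell u^{\ell-1}D(u)\,du. \tag{3}$$

By assumption, $D$ has constant sign and modulus at least one on some open interval $J\subseteq[2\theta,1]$ of length $\gamma$. It has at most $m_0$ jumps in $(\theta,1]$. So we can choose distinct points $z_1,\dots,z_m\in(\theta,1]\setminus J$, with $m\le m_0$, such that $D(u)\prod_i(u-z_i)$ does not change sign on $(\theta,1]$.

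Consider the generalized Vandermonde determinant with exponents $a2^j-a$, for $0\le j\le m$, at the points $u,z_1,\dots,z_m$. It equals the ordinary Vandermonde determinant times a Schur polynomial, which has nonnegative coefficients. Multiplying by $u^{a-1}$ and normalizing gives a polynomial
$$g(u)=u^{a-1}s(u)\prod_{i=1}^m(u-z_i),$$
where $s$ has nonnegative coefficients and $s(1)=1$. The polynomial $g$ is a combination of the monomials $u^{a2^j-1}$, and its coefficients have absolute sum at most $2^m$.

The product $gD$ has constant sign on $(\theta,1]$, and $s$ is nondecreasing. Keep only the middle half of $J$, and subtract the largest possible contribution of $[0,\theta]$. This gives
$$\Big|\int_0^1gD\Big|\ge s(\theta)\Big[\frac\gamma2\Big(\frac\gamma4\Big)^m(2\theta)^{a-1}-\theta^{a-1}\Big]\ge s(\theta)\,\theta^{a-1}\ge\theta^\Lambda .$$
The last step uses $s(\theta)\ge\theta^{\deg s}$. The lemma now follows from (3). ∎

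*Proof of the upper bounds in Theorem 1.3 and Corollary 1.4.* Let $\alpha$ be the spectrum of $\rho$. Use Theorem 1.2 to estimate $p_\ell(\alpha)$ to error $(\theta/2)^\Lambda/3$, for all dyadic $\ell\le\Lambda$ simultaneously, with probability $2/3$. This takes
$$(1/\theta)^{O(\Lambda)}=\exp\big(2^{O(1/\theta)}\log(1/\gamma)\big)$$
copies. Output any $d$-dimensional probability vector $\beta$ that is consistent with the estimates. By Lemma A.1, it is $(\theta,\gamma)$-close to $\alpha$.

For the spectrum, take $\theta=\gamma=\epsilon/3$.

For $p_k$, closeness gives $|p_k(\alpha)-p_k(\beta)|\le2(3\theta)^{k-1}+2k\gamma$. Take $\theta=\frac13(\epsilon/4)^{1/(k-1)}$ and $\gamma=\min(\theta,\epsilon/(4k))$.

For the corollary, conjugate the given $N$-copy tester by a Haar-random $U^{\otimes N}$. It remains correct. Its acceptance probability on a product of eigenvectors of $\rho$ now depends only on which of the $N$ eigenvector labels are equal.

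We compare this equality pattern under $\alpha$ and under $\beta$. There are at most $1/\theta$ labels with $\max(\alpha_i,\beta_i)>3\theta$, and each has $|\alpha_i-\beta_i|<\gamma$. Under either spectrum, some other label repeats with probability at most $3\theta\binom N2$. So the laws of the two patterns are within total variation distance $N\gamma/\theta+3N^2\theta$.

This is less than $1/6$ for $\theta=1/(40N^2)$ and $\gamma=\theta/(20N)$. We compute classically the acceptance probability for the spectrum $\beta$, and accept if it exceeds $1/2$. ∎

## Appendix B: Proof of Lemma 2.5

Since $\sum_j2^{-j}<\infty$, the Müntz–Szász theorem [Rud87, Theorem 15.26(b)] says that $u^k$ is not in the closed span of $1,u,u^2,u^4,\dots$ in $C[0,1]$. By the Hahn–Banach and Riesz theorems, there are probability measures $\mu,\nu$ on $[0,1]$ with
$$\int u^\ell\,d(\mu-\nu)=0\ \text{ for all dyadic }\ell,\qquad b\triangleq\int u^k\,d(\mu-\nu)>0 .$$

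We round these measures to have integer multiplicities. Define
$$D_0(u)=M\mu((u,1])-M\nu((u,1]),\qquad D_1(u)=\lfloor M\mu((u,1])\rfloor-\lfloor M\nu((u,1])\rfloor ,$$
so that $|D_0-D_1|\le1$.

Consider the measurable functions $h:[0,1]\to[-1,1]$ that satisfy
$$\int u^{\ell-1}h=\int u^{\ell-1}(D_0-D_1)\qquad\text{for }\ell=1,2,4,\dots,2^M .$$
By weak-$*$ compactness, one of them maximizes $\int u^{k-1}h$. Its vector of these $M+2$ moments lies on the boundary of the convex set of moment vectors of all functions bounded by one.

A supporting hyperplane at this point gives a nonzero polynomial $q$, with at most $M+2$ monomials, such that $\int qh=\int|q|$. So $h=\mathrm{sign}(q)$ almost everywhere. By Descartes' rule of signs, $h$ changes sign at most $M+1$ times.

Thus $D=D_1+h$, extended by zero for $u\ge1$, is an integer-valued step function. Its jumps in $(0,1]$ have total size at most $4M+3$. Let $x$ list the locations of its downward jumps and $x'$ those of its upward jumps, with multiplicity. As in (3),
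$$\sum_ix_i^\ell-\sum_i(x'_i)^\ell=\int_0^1\ell u^{\ell-1}D(u)\,du .$$
For dyadic $\ell\le2^M$, this equals $\int\ell u^{\ell-1}D_0=M\int u^\ell\,d(\mu-\nu)=0$. For $\ell=k$ it is at least $Mb$, by the maximality of $h$.

Append $M$ entries equal to $1$ to both lists. The case $\ell=1$ shows that they have a common sum $S$, and $M\le S\le8M$. The vectors $\alpha=x/S$ and $\beta=x'/S$ satisfy the lemma with $c_k=b/8^k$. ∎
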